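# Streaming Anomaly Detection with Sketches Smaller than the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace detector flags datapoints that lie far from the $k$-dimensional subspace of normal data. Storing this subspace takes about $k^2$ numbers, even after dimension reduction. We determine what can be done with less. We consider noiseless streams of unit vectors that are fixed in advance. A one-pass randomized detector must flag, with probability $2/3$, any point at distance at least $\Delta$ from the span of its predecessors, provided that this span has dimension at most $k$. Fix $\eta\in(0,1)$, let $k$ be large and $\Delta\ge k^{-\eta/20}$, and let the dimension (at least $k$) and the horizon (at least $k^2$) be polynomial in $k$. We prove that the optimal number of false alarms with $k^{2-\eta}$ bits of memory lies between
$$c\,k\,(1+\eta^2/\Delta^2)\qquad\text{and}\qquad C\,k\,(\log(2/\Delta)+\eta^2/\Delta^2),$$
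where $c,C$ are absolute constants. The detector keeps far fewer than $k$ random vectors and never forms a basis. The lower bound applies to all streaming algorithms. It rests on a nearly quadratic communication bound for interleaved products of rotations.

## 1 Introduction

Normal measurements from networks and machines often lie near a subspace of small dimension $k$ in $\mathbf R^m$. The distance of a new datapoint from this subspace is then a natural anomaly score. Huang and Kasiviswanathan [12] proposed computing such scores in one pass from a *Frequent Directions* sketch [18] with $\ell$ columns.

Their analysis requires $\ell>k$. Their experiments, however, set $k=m/5$ and $\ell=\sqrt m$, so that $\ell<k$ whenever $m>25$. This is a natural regime to ask for, because a basis of dimension $m/5$ is nearly as large as the covariance matrix. It raises a basic question: **how well can anomalies be detected when the normal subspace does not fit in memory?**

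We measure a detector by the number of false alarms that it needs in order to catch anomalies at distance $\Delta$. A detector that stores a basis raises $k$ of them in exact arithmetic, one for each new direction. After a random embedding it uses about $k^2$ numbers. We study the range between $k$ and $k^2$ bits.

**Our Contributions.** Let $F(s)$ be the optimal worst-case expected number of false alarms with $s$ bits, on noiseless streams that are independent of the detector's coins (Definition 1). Fix $\eta\in(0,1)$. Let $k$ be large and $k^{-\eta/20}\le\Delta\le1$, and let the dimension $m\ge k$ and horizon $n\ge k^2$ be polynomial in $k$. Our main result (Theorem 11) is
$$c\,k\Big(1+\frac{\eta^2}{\Delta^2}\Big)\ \le\ F(k^{2-\eta})\ \le\ C\,k\Big(\log\frac2\Delta+\frac{\eta^2}{\Delta^2}\Big).$$
Under these assumptions, our results have the following consequences.

(1) The tradeoff is $\Theta(k\eta^2/\Delta^2)$ whenever $\eta\ge\Delta\sqrt{\log(2/\Delta)}$. For smaller $\eta$ it is determined up to a factor $O(\log(2/\Delta))$.

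(2) Detection does not require storing the subspace. For constant $\Delta<1$, a memory of $k^{2-\Delta}$ bits gives $O(k\log(2/\Delta))$ false alarms.

(3) A memory of $O(k\log^2k)$ bits gives $O(k/\Delta^2)$ false alarms. Raising it to $k^{1.99}$ bits gains at most a constant factor.

Appendix A shows that $\Omega(k)$ bits are needed to avoid a constant false-alarm rate when $m\ge2k$. It also gives a guarantee for our simplest detector on noisy data. We do not claim a tight tradeoff for noisy data.

## 2 Related Work

Sharan, Gopalan and Wieder [21] approximate subspace anomaly scores under spectral separation and approximate low-rank assumptions. They use $O(m\ell)$ words with $\ell$ of order $k^2$ for pointwise guarantees, and about $\ell^2$ words with $\ell$ of order $k^3$ for average guarantees. The streaming coresets of Esfandiari *et al.* [9] keep $\tilde O(k)$ datapoints. These methods handle noise, but none of their memory bounds is below $k^2$.

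Known memory lower bounds in this area concern *finding* a vector. Dagan, Kur and Shamir [8] prove that finding an approximate null vector in one pass needs quadratic memory. Tradeoffs between memory and the number of samples or queries are known for regression [22], convex optimization [20] and feasibility [3, 25]. A detector only outputs a bit, and these results do not give our bound. Indeed, its tradeoff changes at the subquadratic scale $k^{2-\Theta(\Delta)}$. We know of no earlier tradeoff between memory and false alarms for subspace detection.

Several of our ingredients come from earlier work. The update is Kaczmarz's projection step [13]. Scoring by what a filter has not yet cancelled goes back to Kohonen and Oja [15], and the use of random probes resembles random network distillation [4]. Polynomials of a matrix are estimated from small sketches or samples in [17, 16]. Our trace and determinant potentials are those of quasi-Newton analysis [5].

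The lower bound uses moment matching and Golub–Kahan bidiagonalization [10]. It also uses the Fourier approach to communication, developed on the cube [23], on the sphere [14], and for interleaved group products [11, 2]. Here we need a communication bound that is nearly *quadratic* in the dimension, and we obtain it from a character estimate.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto $U$ is $P_U$. Random rotations, subspaces and frames are uniform (Haar). The letters $c,C$ denote positive absolute constants, and a subscript indicates dependence on a parameter.

**Theorem 1** ([1, 7]). *(a) Let $G\in\{\pm1/\sqrt\ell\}^{m\times\ell}$ have independent uniform entries, with $\ell\ge C\varepsilon^{-2}\log(1/\beta)$. For fixed $x$, we have $\|G^\top x\|=(1\pm\varepsilon)\|x\|$ with probability at least $1-\beta$.*

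*(b) There is a random scaled sign matrix $\Pi$ with $m'=\Theta(k+\log(1/\beta))$ rows, specified by $O(m'\log(mm'))$ bits, with the following property. For a fixed subspace of dimension at most $k+1$, with probability at least $1-\beta$, all its vectors satisfy $\frac12\|x\|\le\|\Pi x\|\le\frac32\|x\|$.*

Part (b) is the limited-independence version of (a), combined with the usual net argument.

**Theorem 2** ([19]). *Let $g$ be uniform in $SO(q)$. Let $W(g)$ be the $L^1$-Wasserstein distance between its empirical eigenvalue distribution and the uniform distribution on the unit circle. Then $\Pr[W(g)\ge Cq^{-2/3}+t]\le e^{-cq^2t^2}$ for all $t>0$.*

**Spherical harmonics.** We use the following standard facts [24]. For $q\ge3$, the space $L^2(S^{q-1})$ is the orthogonal sum of the spaces $\mathcal H_d$ of harmonics of degree $d\ge0$. Each $\mathcal H_d$ carries an irreducible unitary representation $\rho_d$ of $SO(q)$, with character $\chi_d$ and dimension
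$$N_d\ \ge\ \prod_{i=1}^d\Big(1+\frac{q-2}{i}\Big)\ \ge\ d(q-2).\tag{1}$$
The degree-$d$ component of a point mass has squared norm $N_d$. Moreover,
$$\sum_{d\ge0}\chi_d(g)z^d=\frac{1-z^2}{\det(I-zg)}\qquad(|z|<1).\tag{2}$$
For uniform $Y\in SO(q)$, Schur's lemma and the orthogonality of characters give
$$\mathbf E\,\rho_d(Y^{-1}gY)=\frac{\chi_d(g)}{N_d}\,I,\qquad \mathbf E|\chi_d(Y)|\le1.\tag{3}$$

**Pairs of subspaces.** Let $U,V$ have equal dimension, and let $T$ be the restriction of $P_V(I-P_U)$ to $V$. The eigenvalues of $T$ are the squared sines of the principal angles. We call them, with multiplicities, the *spectrum* of $(U,V)$. They will always be less than $1$.

The *profile* of a unit vector $y\in V$ is the probability measure that gives each eigenvalue the squared norm of the component of $y$ in its eigenspace. Any orthonormal eigenbasis of $T$ splits $U+V$ into orthogonal planes and common lines. Hence the spectrum and the profile determine $(U,V,y)$ up to isometry.

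## 4 Streaming Anomaly Detection

**Streaming Anomaly Detection Task.** At most $n$ unit vectors $y_1,y_2,\dots\in\mathbf R^m$ arrive one at a time. The stream is fixed independently of the detector's coins. The detector decides whether to flag each point on arrival, and it keeps $s$ bits between points.

**Definition 1.** *A detector is* reliable *if it flags $y_t$ with probability at least $2/3$ whenever $\mathrm{span}(y_1,\dots,y_{t-1})$ has dimension at most $k$ and is at distance at least $\Delta$ from $y_t$. A stream is* normal *if it lies in a subspace of dimension $k$. Every flag on a normal stream is a* false alarm. *We let $F(s)$ be the infimum, over reliable detectors with $s$ bits, of the worst-case expected number of false alarms.*

In our lower bounds, randomness and computation are free, and the detector may depend arbitrarily on $t$. In our upper bounds, stored randomness counts as memory. Our detectors learn from every point, including flagged ones, so any earlier anomalies count towards $k$.

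**Our Anomaly Detection Framework.** We start from random vectors and project each incoming datapoint out of them. Directions orthogonal to the data survive unchanged, while directions inside the data tend to shrink. A polynomial filter sharpens this distinction. A filter of degree $j$ reduces the leading term in the number of false alarms by a factor $j^2$, and it can be evaluated from $k^{1-\Theta(1/j)}$ vectors.

### 4.1 Global Algorithm

We first describe an ideal algorithm with unrestricted memory. Set
$$M_0=I,\qquad M_t=(I-y_ty_t^\top)M_{t-1},\qquad \Sigma_t=M_tM_t^\top.$$
Then $0\preceq\Sigma_t\preceq I$. For an integer $j\ge1$, define a polynomial $p$ of degree $j$ through the Fejér kernel:
$$p(\cos^2\theta)=\cos^2\theta\cdot\frac{\sin^2(j\theta)}{j^2\sin^2\theta}.$$
We have $p(1)=1$. Since $|\sin j\theta|\le\min(1,j|\sin\theta|)$, we also have
$$0\le p(x)\le\frac{2x}{1+j^2(1-x)}\qquad(0\le x\le1).\tag{4}$$
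The *plain score* of $y_t$ is $y_t^\top\Sigma_{t-1}y_t$. Its *filtered score* is $a_t=\|p(\Sigma_{t-1})y_t\|^2$.

**Lemma 3.** *Both scores are at least the squared distance from $y_t$ to $\mathrm{span}(y_1,\dots,y_{t-1})$. On a normal stream, the plain scores sum to at most $k$.*

*Proof.* The matrix $\Sigma_{t-1}$ preserves this span and is the identity on its orthogonal complement. Together with $p(1)=1$, this proves the first statement. For the second, note that $\mathrm{tr}\,\Sigma_t=\mathrm{tr}\,\Sigma_{t-1}-y_t^\top\Sigma_{t-1}y_t$. The trace starts at $m$ and stays at least $m-k$. □

**Lemma 4.** *On a normal stream, for every $\tau>0$, the number of $t$ with $a_t\ge\tau$ is at most*
$$k\Big(\frac{8}{j^2\tau}+\log_2(j^2+1)\Big).$$

*Proof.* Let $B_t=\big(I-\frac{j^2}{j^2+1}\Sigma_t\big)^{-1}\succeq I$. Write $y=y_t$, $B=B_{t-1}$ and $Q=I-yy^\top$. Since $\Sigma_t=Q\Sigma_{t-1}Q$, we have $B_t^{-1}=QB^{-1}Q+yy^\top$. The Schur complement formulas give
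$$B_t=B-\frac{Byy^\top B}{y^\top By}+yy^\top,\qquad \det B_t=\frac{\det B}{y^\top By}.$$
Initially $B_0=(j^2+1)I$, and $B_t$ changes only on the $k$-dimensional subspace containing the stream. Telescoping the determinant and the trace yields
$$\sum_t\log_2\big(y_t^\top B_{t-1}y_t\big)\le k\log_2(j^2+1),\qquad
\sum_t\frac{y_t^\top(B_{t-1}^2-B_{t-1})y_t}{y_t^\top B_{t-1}y_t}\le kj^2.$$
All summands are nonnegative. By the first inequality, at most $k\log_2(j^2+1)$ steps have $y^\top By\ge2$.

An eigenvalue $x$ of $\Sigma_{t-1}$ corresponds to the eigenvalue $j^2x/(1+j^2(1-x))$ of $B-I$. Thus (4) gives
$$a_t\le4j^{-4}\|(B-I)y\|^2\le4j^{-4}\,y^\top(B^2-B)y.$$
A step with $a_t\ge\tau$ and $y^\top By<2$ therefore contributes at least $j^4\tau/8$ to the second sum. There are at most $8k/(j^2\tau)$ such steps. □

### 4.2 Sketching Algorithm

We replace $M_t$ by $2j$ sketches $W_i=M_tG_i$. The matrices $G_i\in\{\pm1/\sqrt\ell\}^{m\times\ell}$ are independent and uniform, and they serve as the initial values of the $W_i$. Write $p(x)^2=\sum_{i=1}^{2j}c_ix^i$.

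**Algorithm 1:** PROBESCORE (scoring and updating at time $t$)

```
Input: datapoint y, sketches W_1, ..., W_2j
v ← y,  â ← 0
for i = 1, ..., 2j do
    v ← W_i (W_iᵀ v)
    â ← â + c_i ⟨y, v⟩
end for
for i = 1, ..., 2j do
    W_i ← W_i − y (yᵀ W_i)
end for
Return: â and W_1, ..., W_2j
```

The algorithm stores $O(jm\ell)$ numbers and takes $O(jm\ell)$ operations per point.

### 4.3 Analysis of Algorithm PROBESCORE

**Lemma 5.** *If $\ell=\lceil m^{1-1/(4j)}\rceil$, then $\mathbf E(\hat a_t-a_t)^2\le C_j\,m^{-1/2}$.*

*Proof.* Write $\Sigma=\Sigma_{t-1}$ and $\hat\Sigma_i=W_iW_i^\top$. The $\hat\Sigma_i$ are independent with mean $\Sigma$. For a uniform sign vector $g$, we have $\mathrm{Var}(\langle u,g\rangle\langle g,v\rangle)\le2\|u\|^2\|v\|^2$ and $\mathbf E\|gg^\top v\|^2=m\|v\|^2$. As $\|M_{t-1}\|\le1$ and $\ell\le m$, fixed vectors $u,v$ satisfy
$$\mathbf E\big(u^\top(\hat\Sigma_i-\Sigma)v\big)^2\le\frac2\ell\|u\|^2\|v\|^2,\qquad \mathbf E\|\hat\Sigma_iv\|^2\le\frac{2m}{\ell}\|v\|^2.$$
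Now expand
$$y^\top(\hat\Sigma_i\cdots\hat\Sigma_1-\Sigma^i)y=\sum_{l=1}^i y^\top\Sigma^{i-l}(\hat\Sigma_l-\Sigma)\hat\Sigma_{l-1}\cdots\hat\Sigma_1y.$$
By independence, each term has second moment at most
$$\frac2\ell\Big(\frac{2m}\ell\Big)^{2j-1}=\frac1m\Big(\frac{2m}{\ell}\Big)^{2j}\le4^jm^{-1/2}.$$
The triangle inequality in $L^2$ finishes the proof. □

**Theorem 6.** *Fix $A\ge2$. Let $m,n\le k^A$ and $k^{-1/20}\le\Delta\le1$, with $k$ sufficiently large.*

*(a) There is a reliable detector with $O_A(k\log^2k)$ bits and at most $Ck/\Delta^2$ expected false alarms.*

*(b) For fixed $\eta\in(0,1)$ and $k\ge k_0(\eta,A)$, we have $F(k^{2-\eta})\le Ck\big(\eta^2/\Delta^2+\log(2/\Delta)\big)$.*

*Proof.* Apply Theorem 1(b) with $\beta=1/(10n)$, and replace each $y$ by $\Pi y/\|\Pi y\|$. This costs $O_A(k\log k)$ bits and makes the dimension $\Theta(k)$. When the embedding succeeds on the relevant span, a normal stream remains normal, and a distance of $\Delta$ becomes at least $\delta=\Delta/3$. We condition on such a $\Pi$.

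The updates of the sketches are nonexpansive, so rounding errors accumulate only additively. The scores are polynomials of degree $O(j)$ in the stored numbers. Hence $O_{j,A}(\log k)$ bits per number change every score by less than $\delta^2/8$.

(a) Use one sketch with $\ell=O(\log n)$. By Theorem 1(a), with probability $1-1/(10n)$, every $\|W^\top y_t\|^2$ is within a factor $2$ of the plain score. Flag when the computed value is at least $\delta^2/4$. By Lemma 3 the detector is reliable. Every flagged point has plain score at least $\delta^2/16$, so there are at most $16k/\delta^2$ false alarms. The failure events add less than one to the expectation.

(b) If $\eta>1/5$, use (a). Otherwise take $j=\min(\lfloor1/(5\eta)\rfloor,\lceil1/\Delta\rceil)$. Since $\delta^4\ge k^{-1/5}/81$, Lemma 5 and Chebyshev's inequality give $|\hat a_t-a_t|\le\delta^2/8$ with probability at least $0.9$. The median of $O(\log n)$ independent copies has this accuracy for all $t$ with probability $1-1/(10n)$.

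Flag when the median is at least $\delta^2/2$. Lemma 3 gives reliability. Every flagged point has $a_t\ge\delta^2/4$, so Lemma 4 gives the stated number of false alarms. The memory is $O_{\eta,A}(k^{2-1/(4j)}\log^2k)$ bits. This is at most $k^{2-\eta}$ for large $k$, because $1/(4j)\ge5\eta/4$. □

## 5 Lower Bound Analysis

We show that a detector with $k^{2-\eta}$ bits cannot distinguish two profiles that agree in their first $C/\eta$ moments. We then construct a normal stream in which a typical point shares these moments with an anomaly.

### 5.1 Interleaved Products of Rotations

Throughout this subsection and the next, fix $\gamma\in(0,1)$, put $h=\lceil18/\gamma\rceil$, and let $q\ge q_0(\gamma)$ be sufficiently large.

**Lemma 7.** *With probability at least $1-\exp(-cq^{2-4\gamma/5})$, a uniform $g\in SO(q)$ satisfies $|\chi_d(g)|\le N_d^{1-\gamma/6}$ for all $d\ge1$.*

*Proof.* By Theorem 2, $W(g)\le q^{-2\gamma/5}$ with the stated probability. Approximate the indicator of an arc from above and below by $q^{\gamma/5}$-Lipschitz functions. This shows that the fraction of eigenvalues in any arc differs from the arc's uniform measure by at most $\varepsilon=Cq^{-\gamma/5}$.

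Let $|z|=t<1$. The function $\omega\mapsto-\ln|1-z\omega|$ has mean zero on the unit circle, and its superlevel sets are arcs. Its range has length $\ln\frac{1+t}{1-t}\le2\ln\frac1{1-t}$. Integrating the discrepancy bound over the levels gives
$$|\det(I-zg)|^{-1}\le(1-t)^{-\kappa},\qquad\text{where }\kappa=2\varepsilon q\ge1.$$
Apply Cauchy's estimate to (2) with $t=d/(d+\kappa)$:
$$|\chi_d(g)|\le2t^{-d}(1-t)^{-\kappa}=2\exp\int_0^d\ln\Big(1+\frac\kappa x\Big)dx.$$
The integral over $[0,1]$ is at most $1+\ln(1+\kappa)$. For $i\ge2$, the integral over $[i-1,i]$ is at most $\ln(1+2\kappa/i)$. Therefore
$$|\chi_d(g)|\le\prod_{i=1}^d\Big(1+\frac{12\kappa}{i}\Big).$$

Put $\alpha=\ln(1+12\kappa)/\ln(q-1)$, which is at most $1-\gamma/6$ for large $q$. The concave function $(1+(q-2)x)^\alpha$ agrees with $1+12\kappa x$ at $x=0$ and $x=1$, so it is at least as large on $[0,1]$. Taking $x=1/i$ and using (1) gives $|\chi_d(g)|\le N_d^\alpha$. □

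**Proposition 8.** *Let $X=(X_1,\dots,X_h)$ and $Y=(Y_1,\dots,Y_h)$ consist of independent uniform elements of $SO(q)$. Let $\xi=\xi(X)$ be a message of $s\le q^{2-\gamma}$ bits. Fix a unit vector $w$, and set*
$$x=X_hY_h\cdots X_1Y_1w.$$
*Then $(\xi,Y,x)$ is within total variation distance $1/20$ of $(\xi,Y,x^*)$, where $x^*$ is an independent uniform unit vector.*

*Proof.* Put $\Gamma=100\cdot2^s$. Messages of probability less than $1/\Gamma$ have total probability at most $1/100$. Fix any other message. Let $\nu$ be the law of $x$ given this message and $Y$, and let $\nu_d$ be its component in $\mathcal H_d$.

Let $X,X'$ be independent draws conditioned on the message, and put $g_i=X_i^{-1}X_i'$. The law of $(g_1,\dots,g_h)$ has density at most $\Gamma$ with respect to Haar measure. Let $f_d$ be the degree-$d$ component of the point mass at $w$. Then
$$\|\nu_d\|^2=\mathbf E_{X,X'}\big\langle f_d,\ \rho_d(Y_1^{-1}X_1^{-1}\cdots Y_h^{-1}X_h^{-1}X_h'Y_h\cdots X_1'Y_1)f_d\big\rangle.$$
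Average over $Y_h$, then over $Y_{h-1}$, and so on, using (3) each time. This gives
$$\mathbf E_Y\|\nu_d\|^2=N_d\ \mathbf E\prod_{i=1}^h\frac{\chi_d(g_i)}{N_d}.\tag{5}$$

If $N_d>\Gamma$, the density bound and (3) show that (5) is at most $\Gamma N_d^{1-h}\le N_d^{-2}$.

Suppose that $N_d\le\Gamma$. The probability that some $g_i$ violates the conclusion of Lemma 7 is at most
$$h\Gamma\exp(-cq^{2-4\gamma/5})\le\Gamma^{-3}\le N_d^{-3}.$$
In that event, the product in (5) has absolute value at most $1$. Otherwise its absolute value is at most $N_d^{-h\gamma/6}\le N_d^{-3}$. So (5) is at most $2N_d^{-2}$.

By (1), $\mathbf E_Y\sum_{d\ge1}\|\nu_d\|^2=O(q^{-2})$. Thus $\nu$ almost surely has an $L^2$ density. By Parseval's identity and Cauchy–Schwarz, its expected total variation distance from the uniform law is $O(1/q)$. □

### 5.2 Profiles with Equal Moments

**Proposition 9.** *Fix a spectrum of total multiplicity $r$, with eigenvalue set $\Lambda\subset[0,1)$ and every multiplicity at least $q$. Let $\mu,\mu'$ be probability measures on $\Lambda$ with equal moments of orders up to $2h+1$. Assume that $\mu$ has at least $h+1$ atoms outside $0$.*

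*In a space of dimension at least $6r$, let $(U,V,y)$ be a uniformly rotated triple with this spectrum. Let $\xi(U)$ be a message of at most $q^{2-\gamma}$ bits. Then the laws of $(\xi(U),V,y)$ under the profiles $\mu$ and $\mu'$ are within total variation distance $1/10$.*

*Proof.* We arrange each profile as a path of vectors, and then hide the end of the path behind rotations.

*Step 1: a path for each profile.* Take a triple $(U_\mu,V_\mu,y)$ with profile $\mu$, whose spectrum contains each atom of $\mu$ exactly once. Apply Gram–Schmidt to $y,Ty,T^2y,\dots$ to get an orthonormal basis $v_1=y,v_2,\dots$ of $V_\mu$. In this basis $T$ is tridiagonal, so
$$\langle P_{U_\mu}v_i,P_{U_\mu}v_l\rangle=\langle v_i,(I-T)v_l\rangle=0\qquad(|i-l|>1).$$
Since $T\prec I$, the vectors $P_{U_\mu}v_i$ are independent. Apply Gram–Schmidt to them to get an orthonormal basis $u_1,u_2,\dots$ of $U_\mu$. Then $\langle u_l,v_i\rangle=0$ unless $l\in\{i-1,i\}$. Hence non-adjacent vectors are orthogonal in the sequence
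$$(z_1,z_2,z_3,z_4,\dots)=(v_1,u_1,v_2,u_2,\dots).$$

For every nonzero polynomial $f$ of degree at most $h$,
$$\mathrm{dist}(f(T)y,U_\mu)^2=\int\lambda f(\lambda)^2\,d\mu=\int\lambda f(\lambda)^2\,d\mu'>0.$$
So $z_1,\dots,z_{2h+1}$ exist and are linearly independent, and the same holds for $\mu'$. Their Gram matrix is determined by the moments up to order $2h+1$. We can therefore place the triples for $\mu$ and $\mu'$ in one space $\mathbf R^N$, with $N\le4|\Lambda|$, so that they share $z_1,\dots,z_{2h+1}$.

Let $e_1=y,e_2,\dots,e_{2h+1}$ be the Gram–Schmidt vectors of this common part. Then $z_i\in\mathrm{span}(e_{i-1},e_i)$ for $2\le i\le2h+1$. All later vectors of either path are orthogonal to $e_1,\dots,e_{2h}$.

*Step 2: inserting rotations.* Split $\mathbf R^q=H\oplus H'$ into nonzero orthogonal subspaces. In $\mathbf R^N\otimes\mathbf R^q$, set
$$U_0=(U_\mu\otimes H)\oplus(U_{\mu'}\otimes H'),\qquad V_0=(V_\mu\otimes H)\oplus(V_{\mu'}\otimes H').$$
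For a unit vector $w$, the vector $y\otimes w$ has profile $\mu$ if $w\in H$, and profile $\mu'$ if $w\in H'$.

Take $X,Y$ as in Proposition 8. Define $Q_1,\dots,Q_{2h+1}$ by $Q_{2h+1}=I$ and
$$(Q_1Q_2^{-1},\ Q_2Q_3^{-1},\ \dots,\ Q_{2h}Q_{2h+1}^{-1})=(X_h,Y_h,\dots,X_1,Y_1).$$
Let $D$ be the isometry that acts as $Q_i$ on $e_i\otimes\mathbf R^q$ for $i\le2h$, and as the identity on the orthogonal complement of these spaces.

For $2\le i\le2h+1$, write $z_i=ae_{i-1}+be_i$. Then
$$D(z_i\otimes\mathbf R^q)=\{a\,e_{i-1}\otimes Q_{i-1}Q_i^{-1}v+b\,e_i\otimes v:\ v\in\mathbf R^q\}.$$
This subspace depends only on $X$ when $i$ is even, and only on $Y$ when $i$ is odd. The map $D$ preserves $z_1\otimes\mathbf R^q$ and fixes the later parts of both paths. Consequently $DU_0$ is a function of $X$, and $DV_0$ is a function of $Y$. Moreover,
$$D(y\otimes w)=y\otimes x,\qquad x=X_hY_h\cdots X_1Y_1w.$$

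*Step 3: conclusion.* Each eigenvalue has multiplicity at most $q$ in $(U_0,V_0)$. Add a fixed orthogonal summand to reach the prescribed multiplicities. The construction fits in dimension $Nq+2r\le6r$. Apply an independent uniform orthogonal map $O$ of the ambient space. Since $D$ is an isometry, the result is exactly a uniformly rotated triple with the prescribed spectrum. Its profile is $\mu$ or $\mu'$, according to the choice of $w$.

For fixed $O$, the message is a function of $X$, and the pair consisting of the second subspace and the vector is a function of $(Y,x)$. Neither function depends on $w$. By Proposition 8, the two laws are each within $1/20$ of a common law. □

### 5.3 A Hard Normal Stream

**Theorem 10.** *Fix $\eta\in(0,1)$. Let $k\ge k_0(\eta)$, $m\ge k$, $n\ge k^2$ and $k^{-\eta/20}\le\Delta\le1$. Then $F(k^{2-\eta})\ge ck(1+\eta^2/\Delta^2)$.*

*Proof.* A reliable detector raises at least $2k/3$ expected alarms on $k$ orthonormal vectors. Set $\gamma=\eta/2$, $h=\lceil18/\gamma\rceil$ and $j=2h+1\le75/\eta$. If $j\Delta>1/10$, then $\eta/\Delta\le750$ and the bound $2k/3$ suffices. Assume from now on that $j\Delta\le1/10$.

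*The spectrum.* Let $r=\lfloor k/10\rfloor$. We use the following eigenvalues and multiplicities:
$$\lambda_i=\frac{i^2}{2j^2},\quad n_i=\Big\lceil\frac{20rj^2\Delta^2}{i^2}\Big\rceil\quad(1\le i\le j),\qquad \lambda_0=\Delta^2,\quad n_0=n_j.$$
For large $k$, their total multiplicity $b$ satisfies $b\le40rj^2\Delta^2\le0.4r$. The eigenvalue $0$ receives multiplicity $r-b$. All multiplicities are at least $q=n_j\ge k\Delta^2\ge k^{1-\eta/10}$. In particular $q^{2-\gamma}\ge k^{2-\eta}$.

*The stream.* Let $R=\lfloor r/b\rfloor\ge1/(80j^2\Delta^2)$. Choose random mutually orthogonal subspaces $U,E_1,\dots,E_R$ of $\mathbf R^k$, of dimensions $r,b,\dots,b$. Independently for each $a\le R$, choose a uniform $r$-dimensional subspace $V_a\subset U\oplus E_a$ such that $(U,V_a)$ has the above spectrum. Phase $a$ presents a random orthonormal basis of $V_a$.

The stream has $rR\le k^2$ points and spans at most $2r$ dimensions, so it is normal. We show that each point is flagged with probability at least $1/2$. This gives $rR/2\ge ck\eta^2/\Delta^2$ expected false alarms, as required.

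*A second profile.* Fix a position in phase $a$. Let $y$ be its point, and let $\mu$ be the profile of $y$ in $(U,V_a)$. As $y$ is uniform on the unit sphere of $V_a$, the mass $\mu(\lambda_i)$ has mean $n_i/r$ and variance at most $2n_i/r^2$. With probability at least $1-8j/q$,
$$\mu(\lambda_i)\ge\frac{n_i}{2r}\ge\frac{10j^2\Delta^2}{i^2}\qquad(1\le i\le j).\tag{6}$$

Let $L_0,\dots,L_j$ be the Lagrange weights for which $f(0)=\sum_{i=0}^jL_if(\lambda_i)$ whenever $\deg f\le j$. Since $\lambda_0\le\lambda_1/2$, we have $L_0>0$. For $i\ge1$,
$$|L_i|=\frac{\lambda_0}{\lambda_i-\lambda_0}\prod_{\substack{1\le l\le j\\ l\ne i}}\frac{l^2}{|l^2-i^2|}
=\frac{\lambda_0}{\lambda_i-\lambda_0}\cdot\frac{2(j!)^2}{(j-i)!\,(j+i)!}\le\frac{4\lambda_0}{\lambda_i}=\frac{8j^2\Delta^2}{i^2}.$$
Writing $\delta_\lambda$ for a point mass, it follows under (6) that
$$\mu'=\mu+\mu(0)\Big(\sum_{i=0}^jL_i\delta_{\lambda_i}-\delta_0\Big)$$
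is a probability measure. It has the same moments as $\mu$ up to order $j=2h+1$, and it has no mass at $0$.

*The detector cannot tell the profiles apart.* Condition on $E_1,\dots,E_{a-1}$ and on a profile $\mu$ satisfying (6). The triple $(U,V_a,y)$ is then uniformly rotated in the orthogonal complement of these subspaces, which has dimension at least $k-r\ge6r$.

The earlier phases can be generated from $U$ and independent coins. After all coins are fixed, the detector's state at the start of phase $a$ is thus a message $\xi(U)$ of at most $q^{2-\gamma}$ bits. The predecessors of $y$ within phase $a$ form a random orthonormal frame in $V_a\cap y^\perp$. They can be generated from $(V_a,y)$ and independent coins. So the decision on $y$ is a function of $(\xi(U),V_a,y)$ and the coins.

Run the same experiment with a vector $y'$ of profile $\mu'$ in place of $y$, drawing its predecessors within the phase from $V_a\cap y'^\perp$. By Proposition 9, the probability of a flag changes by at most $1/10$.

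*The second profile is anomalous.* Let $T$ be the operator of the pair $(U,V_a)$. Since $\mu'(0)=0$, its pseudoinverse satisfies $TT^+y'=y'$. Put $\omega=(I-P_U)T^+y'$. This vector is orthogonal to $U$ and to $E_1,\dots,E_{a-1}$. Also $\langle\omega,v\rangle=\langle y',v\rangle$ for every $v\in V_a$. Hence $\omega$ is orthogonal to every predecessor of $y'$, while
$$\langle\omega,y'\rangle=1,\qquad\|\omega\|^2=\langle y',T^+y'\rangle\le1/\lambda_0=\Delta^{-2}.$$
So $y'$ is at distance at least $\Delta$ from the span of its predecessors, and it is flagged with probability at least $2/3$. The original point is therefore flagged with probability at least $(1-8j/q)(2/3-1/10)\ge1/2$. □

Theorems 6 and 10 together give the main result.

**Theorem 11.** *There are absolute constants $c,C>0$ with the following property. Fix $\eta\in(0,1)$ and $A\ge2$. For $k\ge k_0(\eta,A)$, $k\le m\le k^A$, $k^2\le n\le k^A$ and $k^{-\eta/20}\le\Delta\le1$, the optimal number of false alarms in Definition 1 satisfies*
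$$c\,k\Big(1+\frac{\eta^2}{\Delta^2}\Big)\le F(k^{2-\eta})\le C\,k\Big(\log\frac2\Delta+\frac{\eta^2}{\Delta^2}\Big).$$

**Remark:** The theorem can also be read as a memory bound. Fix $\Delta$ and a budget of $fk$ false alarms, where $C'\log(2/\Delta)\le f\le c'/\Delta^2$ for suitable absolute constants. As $k\to\infty$, the memory that is necessary and sufficient is $k^{2-\Theta(\Delta\sqrt f)}$ bits.

## 6 Conclusion

For noiseless streams fixed in advance, we determined how false alarms depend on the memory exponent, within the parameter range of Theorem 11. Both bounds have the same explanation. A memory of $k^{2-\eta}$ bits gives access to polynomials of degree $\Theta(1/\eta)$, and such polynomials resolve principal angles down to $\Theta(\eta)$.

A logarithmic gap remains when $\eta<\Delta\sqrt{\log(2/\Delta)}$. We also leave open the exact tradeoff for much smaller $\Delta$, for noisy data, and for streams that react to the detector's decisions.

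## A Nearly Linear Memory

### A.1 Necessity of Linear Memory

**Claim 12.** *If $m\ge2k$, $\Delta\le1$ and $s\le k/20$, then $F(s)\ge n/3$.*

*Proof.* This is the standard indexing argument. Take orthonormal vectors $e_{i,0},e_{i,1}$ for $i\le k$, and a uniform $x\in\{0,1\}^k$. At each step present $e_{i,x_i}$ for a fresh uniform index $i$.

Fix the detector's coins, and let $\xi$ be its state before a given step. The mutual informations satisfy $\sum_iI(\xi;x_i)\le s\ln2$. By Pinsker's inequality and concavity, $(\xi,i,x_i)$ and $(\xi,i,1-x_i)$ are within total variation distance $\sqrt{2s\ln2/k}<1/3$. The point $e_{i,1-x_i}$ is orthogonal to the past, so it must be flagged with probability at least $2/3$. The true point is therefore flagged with probability at least $1/3$. □

### A.2 Noisy Data

With a damped update, the plain score can be compared with the global SVD score on arbitrary data. Initialize $W=G$ as in Theorem 1(a), with $\ell=O(\varepsilon^{-2}\log n)$ and $\varepsilon\in(0,1)$. For a step size $\alpha\in(0,1]$, output $\hat d_t=\|W^\top y_t\|$ and update $W\leftarrow(I-\alpha y_ty_t^\top)W$. This stores $m\ell$ numbers, whatever the rank.

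**Proposition 13.** *For every fixed stream of $n$ unit vectors, the following holds with probability at least $1-1/n$, simultaneously for all $k$ and all $k$-dimensional subspaces $S$. Let $Z$ have columns $z_t=P_{S^\perp}y_t$. Then*
$$\hat d_t\ge(1-\varepsilon)\big(\|z_t\|-\sqrt\alpha\,\|Z\|\big)\ \text{ for all }t,\qquad
\Big(\sum_t\hat d_t^{\,2}\Big)^{1/2}\le(1+\varepsilon)\Big((1+\alpha)\|Z\|_F+\sqrt{k/\alpha}\Big).$$

When $S$ is the top-$k$ singular subspace of the whole stream, $\|z_t\|$ is the global anomaly score and $\|Z\|$ is the $(k+1)$st singular value.

*Proof.* Define $M_t$ using the damped updates, and put $h_t=M_{t-1}^\top y_t$. By Theorem 1(a), $\hat d_t=(1\pm\varepsilon)\|h_t\|$ for all $t$ with the stated probability.

The vector $h_t$ arises from $y_t$ by the steps $v\mapsto v-\beta_iy_i$, where $\beta_i=\alpha\langle y_i,v\rangle$, for $i=t-1,\dots,1$. Each step lowers $\|v\|^2$ by at least $\beta_i^2/\alpha$, so $\sum_i\beta_i^2\le\alpha$. Since $P_{S^\perp}h_t=z_t-\sum_i\beta_iz_i$, the first inequality follows.

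For the second, we use the standard gradient descent potential [6]:
$$\|M_t-P_{S^\perp}\|_F^2=\|M_{t-1}-P_{S^\perp}\|_F^2-2\alpha\langle h_t,h_t-z_t\rangle+\alpha^2\|h_t\|^2.$$
It starts at $k$. Writing $H^2=\sum_t\|h_t\|^2$ and summing over $t$ gives $(2-\alpha)H^2\le k/\alpha+2H\|Z\|_F$. Hence $H\le\frac2{2-\alpha}\|Z\|_F+\sqrt{k/\alpha}$, and $\frac2{2-\alpha}\le1+\alpha$. □
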